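# The Communication Cost of Joint Caching and Recommendations in Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming platforms can serve their users better by deciding together what to cache and what to recommend. Tsigkari and Spyropoulos gave a $1/2$-approximation for this joint problem, assuming that one entity runs both the recommender and the caches. Many content providers rent their caches, however, so one party knows the users' tastes and another knows the network. We determine how far the factor $1/2$ can be improved, as a function of the number of bits that the parties exchange in order to fill the caches. We consider $K$ equal-sized contents, $C$ caches of capacity $c\ll K$ that can jointly hold the catalogue, nonnegative scores, and recommendation lists of bounded length (at most $c$). The ratio $1/2$ needs no communication. Up to logarithmic factors, every fixed ratio strictly between $1/2$ and $2/3$ takes $\sqrt{cK}$ bits per cache, and every fixed ratio strictly between $2/3$ and $1$ takes $K$ bits per cache. These bounds are unconditional and allow any number of rounds. For polynomial-time parties, the approximation thresholds at the two budgets are $1-1/\sqrt{2e}\approx0.571$ and $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also find the corresponding thresholds when users always follow the recommendations.

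**Index Terms:** caching, recommendation systems, communication complexity, hardness of approximation

## I. Introduction

### A. Motivation

A viewer's experience on a streaming service depends on how much she likes a recommended content and on how well it is delivered. Tsigkari and Spyropoulos [1] combined the two in a metric of streaming experience (MoSE). They proved that the MoSE is submodular in the cache placement once the recommendations are chosen optimally. For equal-sized contents, this gave them a greedy $1/2$-approximation. The continuous greedy algorithm [3] raises the factor to $1-1/e$.

Both algorithms read two tables: the users' scores for the contents, and the streaming qualities between users and caches. This is natural in [1], which is motivated by Content Providers (CPs) that own their Content Delivery Network (CDN). Many other CPs rely on a third-party CDN, and the two companies may be reluctant to share their data [2].

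This raises the question of how much of the joint gain depends on common ownership. A placement takes only about $c\log K$ bits per cache to describe. One might hope that a conversation of similar length, consisting of popularity statistics, prices or tentative placements, would recover most of the gain. We show that in the worst case it cannot improve on $1/2$ at all.

### B. Our approach and contributions

We treat the filling of the caches as a two-party communication problem. We assume unit-sized contents, equal capacities with $c\le K\le Cc$, nonnegative scores, and lists of bounded length, at most $c$. Write $L=K/c$. Table I summarizes the results.

**Table I. Best approximation ratios, up to an arbitrarily small $\varepsilon$**

| Bits per cache | General users, unlimited time | General users, polynomial time | Users always follow, unlimited time | Users always follow, polynomial time |
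|---|---|---|---|---|
| $0$ to $o(\sqrt{cK})$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $\tilde O(\sqrt{cK})$ to $o(K)$ | $2/3$ | $1-\frac1{\sqrt{2e}}$ (†) | $3/4$ | $1-\frac1{2\sqrt e}$ (†) |
| $\tilde O(K)$ or more | $1$ | $1-\frac1e$ | $1$ | $1-\frac1{2e}$ |

The $o(\cdot)$ refers to $L\to\infty$. The polynomial-time limits in the last two rows assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Those marked (†) are proved for budgets up to $\tilde O(K/L^\gamma)$, for any fixed $\gamma>0$.

Our contributions are as follows.

- We prove that beating $1/2$ by a constant requires $\Omega(C\sqrt{cK})$ bits, and that beating $2/3$ by a constant requires $\Omega(CK)$ bits (Theorems 1 and 2).
- We show that limits on communication and on computation compound. Separately they allow the ratios $2/3$ and $1-1/e$. Together they allow only $1-1/\sqrt{2e}$ (Theorem 3).
- We give matching protocols. They use a constant number of rounds, and their cost depends only polylogarithmically on the number of users (Theorem 4).

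The centralized value $1-1/e$ is classical. Our closest technical predecessor is the work of Woodruff and Zhang [4] on distributed matrix products, which we discuss in Section V.

## II. Problem Setup

### A. Caching network

We use the model of [1] with $K$ unit-sized contents and $C$ caches of $c$ slots each, where $c\le K\le Cc$. A *cell* is a pair $(i,j)$ of a content and a cache. A *placement* $X$ is a set of cells with at most $c$ cells per cache. It is *full* if it has exactly $c$ per cache.

An origin server, indexed by $0$, stores all contents. User $u\in\mathcal U$ streams from cache $j$ at quality $s_{uj}\ge s_{u0}\ge0$. If she has no access to $j$, we set $s_{uj}=s_{u0}$. She therefore receives content $i$ at quality
$$s_u(X,i)=\max\big(\{s_{u0}\}\cup\{s_{uj}:(i,j)\in X\}\big).$$

### B. Recommendations and user model

User $u$ is shown $N_u$ contents, where $1\le N_u\le\min\{N,c\}$ and $N$ is a constant. With probability $\alpha_u$ she requests a uniformly random one of them. Otherwise she makes a *direct request*, which is for content $i$ with probability $p_{ui}$.

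Recommending $i$ to $u$ earns a *score* $w_{ui}$, written $\beta_u\varphi(r_{ui})$ in [1]. We assume $w_{ui}\ge0$, as when $\varphi$ is the identity. With negative scores the optimum may be negative, and approximation ratios lose their meaning.

### C. Metric of streaming experience

Put $a_{uj}=\alpha_us_{uj}/N_u$ and $a_u^*=\max_{j\ge1}a_{uj}$. The value of recommending $i$ to $u$ is
$$V_{ui}(X)=w_{ui}+\frac{\alpha_u}{N_u}s_u(X,i).$$
Let $R_u(X)$ be the sum of the $N_u$ largest values $V_{ui}(X)$. As shown in [1], the MoSE of $X$ under the best recommendations is
$$f^*(X)=D(X)+\sum_uR_u(X),\qquad D(X)=\sum_{u,i}(1-\alpha_u)\,p_{ui}\,s_u(X,i).$$
We write $OPT=\max_Xf^*(X)$.

### D. The two parties

The CP knows the scores. The CDN knows the qualities and the probabilities $p_{ui}$. The sets of users, contents and caches, and the numbers $c$, $\alpha_u$ and $N_u$, are public. Our lower bounds hold even if the $p_{ui}$ are public too.

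Input numbers are given in fixed-point form. The notation $\tilde O$ hides factors polynomial in their bit length and in $\log(CK|\mathcal U|)$. Hidden constants may depend on $N$ and on the accuracy $\varepsilon$. We ignore the arbitrarily small errors caused by approximating irrational constants and sampling probabilities.

### E. Example

Consider one cache of a network, with a single slot and quality $1$, and let the origin have quality $0$. One user in its range always follows her single recommendation. She has score $1$ on a set $A$ of contents, known to the CP, and score $0$ elsewhere. In addition, each content is requested directly by one user. That user is in range only if the content belongs to a set $B$, known to the CDN.

Storing content $i$ yields $1+\mathbf 1[i\in A]+\mathbf 1[i\in B]$. Either party can reach the value $2$ alone, while reaching $3$ requires finding an element of $A\cap B$. This is the origin of the constant $2/3$.

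## III. Problem Formulation and Analysis

**Two-party MoSE problem.** The parties exchange messages, using shared randomness and any number of rounds. The CDN then outputs a placement $X$. A protocol has *ratio* $\rho$ if $\mathbb Ef^*(X)\ge\rho\,OPT$ on every instance. Its *cost* is the worst-case number of bits exchanged. It is *efficient* if both parties run in polynomial time.

This formulation grants the best recommendations for free, which strengthens the lower bounds. Remark 2 explains how our protocols can also produce the recommendations.

We treat two versions of the problem together, by setting
$$\kappa=1\ \text{ for the general problem},\qquad\kappa=2\ \text{ if }\alpha_u=1\text{ for all }u.$$

### A. Intuition on separate optimization

Let $W_u$ be $N_ua_u^*$ plus the sum of the $N_u$ largest scores of $u$, and let $W=\sum_uW_u$.

**Lemma 1.** *Every full placement satisfies $W_u/2\le R_u(X)\le W_u$. Consequently $W\le2\,OPT$, and an efficient protocol of cost zero has ratio $1/2$.*

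*Proof.* The upper bound follows from $V_{ui}(X)\le w_{ui}+a_u^*$. Recommending $N_u$ contents of the user's best cache earns at least the first summand of $W_u$. Recommending her favourite contents earns at least the second.

The function $D$ is nonnegative, monotone, submodular and known to the CDN. The greedy algorithm [5] finds a full $X$ with $D(X)\ge\frac12\max D$. Hence $f^*(X)\ge\frac12(\max D+W)\ge\frac12OPT$. ∎

Thus, with nonnegative scores, the factor $1/2$ can be reached without looking at the scores. To do better, the parties must find cells that are valuable according to both tables. We now show that finding even a small fraction of these cells is expensive.

### B. Towards lower bounds

**Definition 1 (Hidden intersections).** Take $T$ disjoint *blocks* of $3\ell$ *positions* each, where $\ell\ge2$. Mark each block independently with probability $1/2$. In a marked block, choose a uniformly random pair of $\ell$-subsets with exactly one common position. In an unmarked block, choose a uniformly random pair of disjoint $\ell$-subsets. Let $A$ be the union of the first sets and $B$ the union of the second sets. We denote the law of $(A,B)$ by $\mathcal H(T,\ell)$.

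**Lemma 2.** *Suppose that the CP holds $A$, the CDN holds $B$, and the CDN always outputs a set $Z$ of at most $\nu$ positions. If $\mathbb E|Z\cap A\cap B|\ge\eta T$ under $\mathcal H(T,\ell)$, then the protocol has cost at least*
$$\Omega(\eta T\ell)-O(T+\nu\log\ell),$$
*with absolute constants.*

*Proof.* We reduce from unique disjointness. Two parties hold strings of $T(\ell-1)$ bits that share at most one $1$. Deciding whether they share one, with error at most $1/3$, requires $\Omega(T\ell)$ bits [6], [7].

Cut both strings into $T$ pieces of length $\ell-1$. For each piece, draw a shared fair bit and append it to both copies. The CP replaces each of its bits $x$ by $(x,1-x,0)$, and the CDN replaces each of its bits $y$ by $(y,0,1-y)$. Each triple contains one $1$, and two triples share it exactly when $x=y=1$. Finally, apply shared uniform permutations to the positions within each block and to the blocks. This defines $A$ and $B$.

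Run the protocol. The CDN then sends $Z\cap B$, block by block, in $O(T+\nu\log\ell)$ bits. The CP reports an intersection if $Z\cap A\cap B$ contains a position that does not come from an appended bit. Such a report is always correct.

Suppose that the strings intersect. With probability $1/2$, the bit appended to the intersecting piece is $0$. Condition on this event. The index $t$ of the block of that piece is uniform, and given $t$, the pair $(A,B)$ has the law $\mathcal H(T,\ell)$ conditioned on block $t$ being marked. The intersection is therefore reported with conditional probability
$$\frac1T\sum_t\Pr[Z\text{ contains the common position of }t\mid t\text{ is marked}]=\frac2T\,\mathbb E|Z\cap A\cap B|\ge2\eta.$$
So $\lceil2/\eta\rceil$ independent repetitions solve unique disjointness, and the bound follows. ∎

### C. The barrier at 1/2

We attach many random users to each position. A common position then serves all of its users, while every other cell serves only a few users by coincidence. Coincidences remain rare up to $\ell\approx\sqrt L$, which explains the square root below.

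**Theorem 1.** *For every $\varepsilon>0$ there is an $L_0$ such that, whenever $L_0c\le K\le Cc$, every protocol of ratio $1/2+\varepsilon$ has cost $\Omega(C\sqrt{cK})$. This holds even if $\alpha_u=N_u=1$ for all users and all scores and qualities are $0$ or $1$.*

*Proof.* Choose $\delta\in(0,1)$ with $(1+2\varepsilon)(1-\delta)\ge1+3\delta$, and set
$$T=Cc,\qquad\mu=\lceil4\ln(1/\delta)\rceil,\qquad\ell=\Big\lfloor\frac{\sqrt{\delta L}}{6\mu}\Big\rfloor,\qquad m=\Big\lceil\frac{\log_2(CK/\delta)}\delta\Big\rceil.$$
For large $L_0$ we have $\ell\ge2$ and $T\ge\mu$. Draw $(A,B)$ from $\mathcal H(T,\ell)$.

*The instance.* Number the positions consecutively, block by block. Assign $c$ consecutive blocks to each cache, and assign content $h\bmod K$ to position $h$. Since $3\ell c\le K$, distinct positions receive distinct cells. Since $T\ge K$, each content has at most $6\ell T/K$ positions.

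There are $n=mT$ users. Using shared randomness, each position draws $\mu m$ users independently and uniformly. Let $A_i$ be the set of positions of $A$ with content $i$, and $B_j$ the set of positions of $B$ with cache $j$. Set $w_{ui}=1$ if a position of $A_i$ draws $u$. Set $s_{uj}=1$ if a position of $B_j$ draws $u$. All other scores and qualities are $0$. Each party can construct its own input.

Say that the cell $(i,j)$ *serves* $u$ if $w_{ui}=s_{uj}=1$. A user has value $2$ if a stored cell serves her, and value at most $1$ otherwise.

*The optimum.* Store the cells of all common positions. This is feasible because each block has at most one. A position draws a given user with probability at least $1-e^{-\mu/T}\ge\mu/(2T)$. She is therefore unserved with probability at most $(1-\mu/(4T))^T\le\delta$. Hence
$$\mathbb E\,OPT\ge2(1-\delta)n.\tag{1}$$

*Coincidences.* Call a user *stray* for $(i,j)$ if she is drawn both by a position of $A_i$ and by a position of $B_j\setminus A_i$. Fix $A$, $B$ and the draws of $B_j\setminus A_i$. These draws contain at most $c\ell\mu m$ users. The number of draws of $A_i$ that land among them is binomial, with mean at most
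$$\frac{6\ell T}K\cdot\mu m\cdot\frac{c\ell\mu m}{mT}=\frac{6\mu^2\ell^2m}L\le\frac{\delta m}6.$$
A binomial variable with mean at most $r/6$ reaches $r$ with probability at most $2^{-r}$. Since $2^{-\delta m}\le\delta/(CK)$, with probability at least $1-\delta$ no cell has more than $\delta m$ stray users.

*The output.* Let $Z$ be the set of positions whose cells belong to the output $X$, so $|Z|\le T$. A user who is served by $(i,j)\in X$ and is not stray for it was drawn by a position of $A_i\cap B_j\subseteq Z\cap A\cap B$. Since $X$ has at most $T$ cells,
$$\mathbb Ef^*(X)\le(1+2\delta)n+\mu m\,\mathbb E|Z\cap A\cap B|.$$
By (1) and the choice of $\delta$, the left side is at least $(1+3\delta)n$. Thus $\mathbb E|Z\cap A\cap B|\ge(\delta/\mu)T$. Lemma 2 gives cost $\Omega(T\ell)-O(T\log\ell)$, which is $\Omega(Cc\sqrt L)=\Omega(C\sqrt{cK})$ for large $L_0$. ∎

### D. The higher barriers

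We next extend the example of Section II-E so that each party also faces a coverage problem. A Latin square lets a single placement solve both coverage problems, provided that it uses common positions.

The construction takes subsets $S_\sigma$, $\sigma\in\mathbb Z_q$, of a finite set $\mathcal E$, an integer $k\ge1$, a weight $\omega>0$, and $\delta\in(0,1)$. Set
$$\mu=\lceil(2/\delta)\ln(1/\delta)\rceil,\qquad\ell=\lfloor L/(3\mu qk)\rfloor,\qquad M=3\mu\ell,$$
and assume $\ell\ge2$.

**Modules.** Form $\lfloor C/(Mqk)\rfloor$ disjoint clusters of $Mqk$ caches, and $c$ disjoint classes of $Mq$ contents. This is possible because $Mqk\le L\le C$. A *module* is a pair of a cluster and a class.

In each module, divide the caches into $M$ *rows* and the contents into $M$ *columns*. Index the caches of a row by $(x,y)\in\mathbb Z_q\times\{1,\dots,k\}$ and the contents of a column by $z\in\mathbb Z_q$. Rows and columns of different modules are counted separately. In total there are $P$ rows and $P$ columns, where $Cc/(2qk)\le P\le Cc/(qk)$. The clusters have $Pqk$ slots.

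**Positions.** A position is a pair of a row and a column of the same module. It contains the cells formed by their caches and contents. The cell of content $z$ and cache $(x,y)$ has *label* $x+z$. Split the $M$ positions of each row into $\mu$ blocks of size $3\ell$, and draw $(A,B)$ from $\mathcal H(\mu P,\ell)$.

**Users.** All users have $N_u=1$. They come in *teams*, with one member for each $v\in\mathcal E$. All scores and qualities not specified below are $0$.

- Each row and each $x$ have a *row team*, with $\alpha_u=1$. Its members have quality $1$ at the caches $(x,1),\dots,(x,k)$ of the row. Member $v$ has score $1$ for content $z$ of a column of the module if the corresponding position is in $A$ and $v\in S_{x+z}$.
- Each column and each $z$ have a *column team*, with $\alpha_u=\kappa-1$. Its members have score $(\kappa-1)\omega$ for content $z$ of the column, and all their direct requests are for this content. Member $v$ has quality $\omega$ at cache $(x,y)$ of a row of the module if the corresponding position is in $B$ and $v\in S_{x+z}$.

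The scores depend only on $A$, and the qualities only on $B$. A cell *serves* a user if both its content and its cache are specified for her above.

A row user has value $2$ if served, and at most $1$ otherwise. A column user has value $\kappa\omega$ if served, and at most $(\kappa-1)\omega$ otherwise. There are $Pq|\mathcal E|$ users of each kind, and we divide all objective values by this number.

**Lemma 3.**

*(a) If $k$ of the sets cover $\mathcal E$, then $\mathbb E\,OPT\ge(1-\delta)^2(2+\kappa\omega)$.*

*(b) Let $\psi$ be convex and nonincreasing on $[0,\infty)$. Suppose that, for every integer $r\ge0$, any collection of at most $r$ sets leaves at least a fraction $\psi(r/k)$ of $\mathcal E$ uncovered. Then every protocol either has cost at least*
$$\Omega\big(CK/(qk)^2\big)-O(Cc\log L),\tag{2}$$
*with constants depending only on $\delta$, or satisfies*
$$\mathbb Ef^*(X)\le2+\kappa\omega-\min_{0\le t\le1}\big[\psi(t)+\omega\psi(1-t)\big]+(1+\omega)\delta.\tag{3}$$

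*Proof.* (a) Scan the rows of a module. Whenever possible, match the current row to a free column through a common position. For each of the first $\lceil(1-\delta)M\rceil$ rows, at least $\delta M$ columns are free. If the free columns form fractions $\pi_1,\dots,\pi_\mu$ of its blocks, the row stays unmatched with probability
$$\prod_{h=1}^\mu(1-\pi_h/2)\le e^{-\mu\delta/2}\le\delta.$$
The expected fraction of matched rows, and hence of matched columns, is at least $(1-\delta)^2$.

Let $S_{\sigma_1},\dots,S_{\sigma_k}$ cover $\mathcal E$. In each matched position, let cache $(x,y)$ store content $\sigma_y-x$. This is feasible, since each cache stores at most one content per class. Row team $x$ obtains cells with all the labels $\sigma_1,\dots,\sigma_k$. So does column team $z$, through the caches $(\sigma_y-z,y)$. All users of matched rows and columns are therefore served.

(b) Let $Z$ be the set of positions that contain a cell of $X$, and let $\zeta=|Z\cap A\cap B|/P$. A cell can serve only users of its own row and column. Cells in common positions therefore serve at most a fraction $\zeta$ of the users of each kind.

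Every other cell can serve at most one team: a row team if its position is in $A\setminus B$, and a column team if its position is in $B\setminus A$. Within that team, it serves the set given by its label.

Suppose that $X$ has $tPqk$ cells of the first type. Then it has at most $(1-t)Pqk$ cells of the second type. There are $Pq$ teams of each kind. By Jensen's inequality, the unserved fractions of row users and column users are at least $\psi(t)-\zeta$ and $\psi(1-t)-\zeta$, respectively. This proves (3) if $\mathbb E\zeta\le\delta$.

Otherwise, apply Lemma 2 with $T=\mu P$, $\eta=\delta/\mu$ and $\nu=Cc$. Since $P\ge Cc/(2qk)$ and $\ell\ge L/(6\mu qk)$, we obtain (2). ∎

**Theorem 2.** *For every $\varepsilon>0$ there is an $L_0$ such that, whenever $L_0c\le K\le Cc$, every protocol of ratio $\frac{1+\kappa}{2+\kappa}+\varepsilon$ has cost $\Omega(CK)$.*

*Proof.* Take $q=k=|\mathcal E|=\omega=1$, $S_0=\mathcal E$ and $\psi(t)=1-t$. By Lemma 3(a), a protocol that satisfies (3) has ratio at most
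$$\frac{1+\kappa+2\delta}{(1-\delta)^2(2+\kappa)}.$$
For small $\delta$ this is below the assumed ratio. Hence (2) applies, and it is $\Omega(CK)$ for large $L_0$. ∎

*Remark 1.* The proof works for every $\kappa\in[1,2]$, on instances with all $\alpha_u\ge\kappa-1$. For example, even if all users follow the recommendations at least 80% of the time, any fixed ratio above $14/19$ costs $\Omega(CK)$ bits.

For efficient protocols, we use an extension of Feige's theorem [8] due to Ezra, Feldman and Schlesinger [9, Proposition 3.2]. For all constants $\delta\in(0,1/e)$ and $t_0>1$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases.

- **Yes:** some $k$ sets cover $\mathcal E$.
- **No:** for every $t\le t_0$, any $tk$ sets cover at most a fraction $1-e^{-t}+\delta$ of $\mathcal E$.

We take $t_0=\ln(1/\delta)$. In the No case, $\psi(t)=e^{-t}-\delta$ then satisfies the hypothesis of Lemma 3(b), because it is negative beyond $t_0$.

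**Theorem 3.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon>0$ and $\gamma\in(0,1]$. The following hold even for $c=N=1$.*

*(a) No efficient protocol of cost $\tilde O(CK/L^\gamma)$ has ratio $1-1/\sqrt{2\kappa e}+\varepsilon$.*

*(b) No efficient protocol, of any cost, has ratio $1-1/(\kappa e)+\varepsilon$.*

*Proof.* (a) Given a coverage instance, let $h=qk|\mathcal E|$. Instances with bounded $h$ can be solved directly. Otherwise, apply the construction with
$$c=1,\qquad C=K=h^{\lceil3/\gamma\rceil},\qquad\omega=2/\kappa.$$
The resulting MoSE instance has polynomial size, and $2+\kappa\omega=4$.

The protocol costs $\tilde O(K^2/h^3)$, whereas (2) is $\Omega(K^2/h^2)$. For large $h$, inequality (3) therefore holds in the No case. Since $e^{-t}+\omega e^{-(1-t)}\ge2\sqrt{\omega/e}$ and $\omega\le2$, it gives
$$\mathbb Ef^*(X)\le4-2\sqrt{\omega/e}+6\delta=4\big(1-1/\sqrt{2\kappa e}\big)+6\delta.$$
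In the Yes case, Lemma 3(a) gives
$$\mathbb Ef^*(X)\ge4(1-\delta)^2\big(1-1/\sqrt{2\kappa e}+\varepsilon\big).$$
For small $\delta$, these bounds are separated by a positive constant. One machine can draw $(A,B)$, simulate both parties and evaluate $f^*(X)\in[0,4]$ in polynomial time. Averaging a constant number of runs distinguishes the two cases with bounded error.

(b) Keep one row and one column, put their position in $B$, delete the row teams, and take $c=\omega=1$. Normalize by the number of remaining users. In the Yes case, the placement of Lemma 3(a) has value $\kappa$. In the No case, at most $qk$ cells are divided among $q$ teams. By Jensen's inequality, every placement then has value at most $\kappa-1/e+\delta$. We conclude as in (a). ∎

## IV. Protocols and Guarantees

Our protocols have four steps. The parties sample users, exchange shortlists, optimize a surrogate objective, and randomly perturb the resulting placement. Fix a small $\delta\le1/(3N)$.

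### A. Sampling the users

Let $n=\lceil\delta^{-2}(Cc\ln K+\ln(2/\delta))\rceil$ and $H=W/n$. Draw $n$ users independently, with probabilities $W_u/W$, and treat repeated users as distinct. If $W=0$, take an empty sample. For each sampled user, multiply $w_{ui}$ and $a_{uj}$, and hence $V_{ui}$, by $H/W_u$. After this scaling, $W_u=H$.

Each party knows one summand of every $W_u$. To sample, the parties exchange their totals and select one party with probability proportional to its total. That party draws a user in proportion to its own summand and names her. Both parties then announce their summands for her. The $n$ draws can be made in parallel and cost $\tilde O(Cc)$ bits.

Let $\hat f$ be $D$ plus the sum of the scaled functions $R_u$ over the sample. There are at most $K^{Cc}$ full placements, and each sampled term lies in $[0,H]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
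$$|\hat f(X)-f^*(X)|\le\delta W\quad\text{for every full }X.\tag{4}$$

### B. Shortlists and the surrogate objective

For each sampled user, the CP sends the set $I_u$ of her $d'$ best contents, with their scores. The CDN sends the set $J_u$ of her $d$ best caches, with their values $a_{uj}$, and also $a_{u0}$. Ties are broken by index. Both parties compute
$$\tau_u=\max\Big\{a_u^*,\ \min_{i\in I_u}w_{ui}+\min_{j\in J_u}a_{uj}\Big\}.$$
Let $\Gamma=(2N/\delta)\ln(N/\delta)\ge N^2$. We use two variants.

- **Balanced:** $d=d'=\lceil\sqrt{\Gamma L}\rceil$. We use this variant only when $L\ge\Gamma$, which ensures $d\le C$ and $d'\le K$.
- **Wide:** $d=1$ and $d'=\lceil\Gamma L\rceil$. If $d'>K$, the CP instead sends all $K$ scores, $I_u$ is the whole catalogue, and we set $\tau_u=a_u^*$.

Let $\bar R_u(X)$ be the sum of the $N_u$ largest numbers $\max\{V_{ui}(X),\tau_u\}$. The *surrogate objective* is $\bar f=D+\sum_u\bar R_u$, where the sum is over the sample. Clearly $\bar f\ge\hat f$. The next lemma shows that a few random contents are enough to supply the value $\tau_u$.

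**Lemma 4.** *Given a placement $X$, overwrite each slot independently, with probability $\delta$, by a uniformly random content. Remove duplicates within each cache and extend the result to a full placement $X'$. Then*
$$\mathbb E\hat f(X')\ge(1-(N+1)\delta)\,\bar f(X).$$

*Proof.* Each cell of $X$ survives with probability at least $1-\delta$, so $\mathbb ED(X')\ge(1-\delta)D(X)$.

Fix a sampled user. We claim that, with probability at least $1-\delta$, at least $N_u$ contents satisfy $V_{ui}(X')\ge\tau_u$. If $\tau_u=a_u^*$, her best cache always supplies them. Otherwise, take $N$ disjoint subsets of $I_u$, each of size at least $d'/(2N)$. The $cd$ slots of $J_u$ all miss a given subset with probability at most
$$\exp\big(-\delta dd'/(2NL)\big)\le\delta/N.$$
Every content of $I_u$ stored in a cache of $J_u$ has value at least $\tau_u$, which proves the claim.

A best list for $\bar R_u(X)$ uses at most $N$ cells, and they all survive with probability at least $1-N\delta$. When both events occur, keep the listed contents with $V_{ui}(X)>\tau_u$, and complete the list with contents of value at least $\tau_u$. This gives $R_u(X')\ge\bar R_u(X)$. ∎

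**Definition 2 (Bases, gains and owners).** For a sampled user, define the *base* $b_{ui}$ and the *gains* $g_{uij}$, $0\le j\le C$, by
$$b_{ui}=\max\{w_{ui}+a_{u0},\tau_u\},\qquad g_{uij}=\max\{0,\,w_{ui}+a_{uj}-b_{ui}\}.$$
Then $g_{ui0}=0$, and $\max\{V_{ui}(X),\tau_u\}$ equals $b_{ui}$ plus the largest gain among the locations that store $i$.

We write $D$ in the same form. Its term $(u,i)$ becomes an *auxiliary user*, whose list has length one and can contain only $i$. Her base is $(1-\alpha_u)p_{ui}s_{u0}$ and her gains are $(1-\alpha_u)p_{ui}(s_{uj}-s_{u0})$. Thus $\bar f=\sum_u\bar R_u$ over the sampled and auxiliary users.

The *owner* $o(u,i)$ is party $1$, the CP, if $u$ is sampled and $i\notin I_u$. Otherwise it is party $2$, the CDN.

**Lemma 5.** *Both parties know all bases of sampled users, and each party knows all gains that it owns. In the wide variant, the CP's gains are zero. Moreover, fix a maximizer of $\bar f$ with its best lists, and let $G_1$ and $G_2$ be the total gains of the two owners in this solution. Then*
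$$2G_1+\kappa G_2\le\max\bar f.\tag{5}$$

*Proof.* The CDN knows everything about the auxiliary users. For $i\in I_u$, both parties know $w_{ui}$, $a_{u0}$ and $\tau_u$, and the CDN knows every $a_{uj}$.

For $i\notin I_u$, we have $w_{ui}+a_{uj}\le\tau_u$ whenever $j\notin J_u$, including $j=0$. Thus $b_{ui}=\tau_u$, and only caches of $J_u$ can have positive gain. The CP knows their values. If $d=1$, the same inequality holds for the single cache of $J_u$, so these gains vanish too.

For sampled users, $w_{ui}+a_{uj}\le2\max\{w_{ui},a_u^*\}\le2b_{ui}$, and hence $g_{uij}\le b_{ui}$. Write $\max\bar f=\Phi+G_1+G_2$, where $\Phi$ is the total base. We obtain $G_1\le\Phi$, which is (5) for $\kappa=1$. If $\kappa=2$, the auxiliary users contribute nothing, so $G_1+G_2\le\Phi$, which is again (5). ∎

### C. Optimizing the surrogate efficiently

Fix $t_1,t_2\ge0$ with $t_1+t_2=1$. Party $o$ will fill each slot with probability $t_o$. Consider the following linear program, in which each party has its own fractional placement $x^o\in[0,1]^{K\times C}$:
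$$\begin{aligned}
\text{maximize}\quad&\Pi(y)=\sum_{u,i}\sum_{j=0}^Cy_{uij}\Big(b_{ui}+\big(1-e^{-t_{o(u,i)}}\big)g_{uij}\Big)\\
\text{subject to}\quad&\sum_ix^o_{ij}\le c,\qquad y_{uij}\le x_{ij}^{o(u,i)}\qquad(j\ge1),\\
&\sum_jy_{uij}\le1,\qquad\sum_{i,j}y_{uij}\le N_u,\qquad y\ge0.
\end{aligned}$$
Setting both placements equal to the maximizer in Lemma 5 shows that the optimal value satisfies
$$\Pi^*\ge\max\bar f-e^{-t_1}G_1-e^{-t_2}G_2.\tag{6}$$

The parties share only one constraint per sampled user. They can therefore coordinate through prices, using the standard projected gradient analysis [11].

**Lemma 6.** *In polynomial time, with $\tilde O(Cc)$ bits and $O(N^2/\delta^2)$ rounds, the parties can compute $x^1$ and $x^2$, respectively, such that some $y$ feasible with them has $\Pi(y)\ge\Pi^*-3\delta W$.*

*Proof.* For each sampled user, replace the shared constraint $\sum_{i,j}y_{uij}\le N_u$ by the requirement that each owner's share of this sum be at most $N_u$. The excess $v_u(y)=\sum_{i,j}y_{uij}-N_u$ then lies in $[-N,N]$.

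Start with prices $\theta_u^1=0$, and run $\bar r=\lceil N^2/\delta^2\rceil$ rounds. In round $r$, maximize $\Pi(y)-\sum_u\theta_u^rv_u(y)$. This splits into one linear program per party. Since the prices are nonnegative, the solution $y^r$ satisfies
$$\Pi(y^r)\ge\Pi^*+\sum_u\theta_u^rv_u(y^r).\tag{7}$$
The parties exchange their shares, rounded down to multiples of $\delta$. This gives estimates $\tilde v_u^r\in[-N,N]$ within $2\delta$ of $v_u(y^r)$. The next price is the projection of $\theta_u^r+(\delta H/N^2)\tilde v_u^r$ onto $[0,H]$.

For any $\theta\in[0,H]$, expanding $(\theta_u^{r+1}-\theta)^2$ and telescoping gives
$$\sum_r(\theta-\theta_u^r)\tilde v_u^r\le\frac{HN^2}{2\delta}+\frac{\delta H\bar r}2\le\delta H\bar r.$$
With the true excesses, the bound becomes $3\delta H\bar r$. Let $(x^1,x^2,\bar y)$ be the average of the solutions. Take $\theta=H$ if $v_u(\bar y)>0$, and $\theta=0$ otherwise. Averaging (7) yields
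$$\Pi(\bar y)\ge\Pi^*+H\sum_u\max\{v_u(\bar y),0\}-3\delta nH.$$
Every objective coefficient of a sampled user is at most $\max_iw_{ui}+a_u^*\le H$. Decreasing $\bar y$ to remove the excesses thus loses at most the middle term. Since $nH=W$, the lemma follows. ∎

For rounding, we use a result of Dughmi, Roughgarden and Yan [10]. Let a set function be a nonnegative combination of matroid rank functions, and include each element $h$ independently with probability $1-e^{-\xi_h}$, where $\xi_h\in[0,1]$. Then the expected value is concave in $\xi$.

**Lemma 7.** *Let $(x^1,x^2,y)$ be feasible, and let $\xi=t_1x^1+t_2x^2$. Let each slot of cache $j$ independently receive content $i$ with probability $\xi_{ij}/c$, and stay empty with the remaining probability. The resulting placement satisfies $\mathbb E\bar f(X)\ge\Pi(y)$.*

*Proof.* Fix a sampled or auxiliary user. Give each option $(i,j)$, $0\le j\le C$, the weight $b_{ui}+g_{uij}$. The sets with at most one option per content and at most $N_u$ options in total form a laminar matroid. The value $\bar R_u(X)$ is the weighted rank of $X$ together with the origin options. Splitting the weights into levels and contracting the origin options writes $\bar R_u$ as a constant plus a nonnegative combination of matroid ranks.

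Let $F_u(\xi)$ be the expectation of $\bar R_u$ when cells are included independently with probabilities $1-e^{-\xi_{ij}}$. This function is nondecreasing, and it is concave by [10].

We first show that $\mathbb E\bar R_u(X)\ge F_u(\xi)$. One slot at a time, replace its draw by a set that includes each cell $(i,j)$ of its cache independently with probability $1-e^{-\xi_{ij}/c}$. Condition on the other slots. By submodularity, the new set adds in expectation at most the sum of the cells' marginal values weighted by $\xi_{ij}/c$. This is exactly the expected addition of the old draw. Hence no replacement increases the expectation, and after the last one it equals $F_u(\xi)$.

Next, the vector $(y_{uij})_{i,j}$ lies in the polytope of the laminar matroid. It is therefore a convex combination $\sum_Q\lambda_Q\mathbf 1_Q$ of independent sets. Let $\xi^Q$ equal $t_{o(u,i)}$ on each cell $(i,j)$ of $Q$, and $0$ elsewhere. Then $\xi\ge\sum_Q\lambda_Q\xi^Q$, so
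$$F_u(\xi)\ge\sum_Q\lambda_QF_u(\xi^Q)\ge\sum_Q\lambda_Q\sum_{(i,j)\in Q}\Big(b_{ui}+\big(1-e^{-t_{o(u,i)}}\big)g_{uij}\Big).$$
The last inequality follows by listing the contents of $Q$. Summing over the users proves the lemma. ∎

To carry out this rounding, shared coins give each slot to party $o$ with probability $t_o$. That party draws content $i$ with probability $x_{ij}^o/c$. The CP sends its draws in $\tilde O(Cc)$ bits.

### D. Guarantees

**Theorem 4.** *Under the assumptions of Section II, for every fixed $\varepsilon>0$ there are constant-round protocols with the following costs and ratios.*

| Cost | Ratio with unlimited time | Ratio of an efficient protocol |
|---|---|---|
| $\tilde O(C\sqrt{cK})$ | $\frac{1+\kappa}{2+\kappa}-\varepsilon$ | $1-\frac1{\sqrt{2\kappa e}}-\varepsilon$ |
| $\tilde O(CK)$ | $1-\varepsilon$ | $1-\frac1{\kappa e}-\varepsilon$ |

*Proof.* The shortlists cost $\tilde O(n(d+d'))$ bits. This is $\tilde O(C\sqrt{cK})$ in the balanced variant and $\tilde O(CK)$ in the wide variant. All other messages cost $\tilde O(Cc)$. If $L<\Gamma$, the two budgets agree up to a constant, so the second row implies the first.

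In each of the four cases, we find a placement with
$$\mathbb E\bar f(X)\ge\rho\max\bar f-3\delta W,\tag{8}$$
where $\rho$ is the stated ratio without the term $-\varepsilon$.

*Balanced, unlimited time.* Each party maximizes $\bar f$ with the other party's gains set to zero. By Lemma 5, it knows this function up to an additive constant. The CP's placement has surrogate value at least $\max\bar f-G_2$, and the CDN's has at least $\max\bar f-G_1$. Use the CP's placement with probability $\kappa/(2+\kappa)$, and the CDN's otherwise. By (5), the expected loss is at most $\max\bar f/(2+\kappa)$.

*Balanced, efficient.* Put $\lambda=1/\sqrt{2\kappa e}$, and define $t_1,t_2$ by $e^{-t_1}=2\lambda$ and $e^{-t_2}=\kappa\lambda$. Both numbers are positive, and their sum is $1$. By (5) and (6), $\Pi^*\ge(1-\lambda)\max\bar f$. Apply Lemmas 6 and 7.

*Wide, unlimited time.* The CDN knows all of $\bar f$ and maximizes it.

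*Wide, efficient.* Here $G_1=0$. With $t_1=0$ and $t_2=1$, inequalities (5) and (6) give $\Pi^*\ge(1-1/(\kappa e))\max\bar f$. Apply Lemmas 6 and 7.

Finally, the CDN outputs the perturbed placement $X'$ of Lemma 4. On the event (4), we have $\max\bar f\ge OPT-\delta W$ and $f^*(X')\ge\hat f(X')-\delta W$. Outside this event, $f^*(X')\ge0$. Combining these facts with (8), Lemma 4 and $W\le2\,OPT$ gives
$$\mathbb Ef^*(X')\ge(\rho-O(N\delta))\,OPT.$$
Choosing $\delta$ small enough completes the proof. ∎

*Remark 2 (Producing the recommendations).* Once $X'$ is announced, the parties can exchange the shortlists of any user in $\mathcal U$ and merge the $N_u$ best options that each can evaluate. This costs $\tilde O(d+d')$ bits per user. It finds the best list among the options with $i\in I_u$ or $j\in J_u\cup\{0\}$. The ratios are preserved, because the proof of Lemma 4 uses only such options, and the sampling bound (4) applies equally to this restricted objective.

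## V. Related Work

**Caching and recommendations.** Submodular cache placement was developed in the femtocaching model [12]. Joint formulations include [1], [13] and [14], where a single optimizer holds the whole instance. We take the model and the formula for $f^*$ from [1]. Tsigkari, Iosifidis and Spyropoulos [2] consider a separate CP and CDN. They give a distributed bargaining algorithm for the recommendations and discuss an extension to caching. We know of no earlier communication lower bound for the joint problem.

**Distributed matrix products.** Woodruff and Zhang [4] study the largest entry of the product of two $n\times n$ Boolean matrices held by different parties. They show that a $(2+\varepsilon)$-approximation takes $\tilde\Theta(n^{3/2})$ bits, while beating the factor $2$ takes $\Omega(n^2)$ bits. These are our two budgets when $c=1$ and $C=K=n$. Our shortlists adapt their idea of sending the shorter of two lists, so that each party learns one summand of the objective. Their lower bounds hide a single entry, whose loss would generally be negligible for a placement. Theorems 1 and 2 show that even a small constant fraction of the good cells is hard to find. Our protocols must also handle weighted scores, overlapping caches and bounded computation.

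**Communication in submodular maximization.** The works [15]–[17] divide the ground set among the parties. In that setting, Buchbinder, Naor and Wajc [17] obtain $1-1/e-\varepsilon$ under partition constraints with communication nearly linear in the rank, which here is $Cc$. In our setting the objective itself is divided, and Theorem 1 rules out such a bound. The threshold $2/3$ of [15] concerns one-way protocols with a divided ground set and is a different result from Theorem 2.

**Computational hardness.** The barrier $1-1/e$ is due to Feige [8] for coverage and to Khot, Lipton, Markakis and Mehta [18] for submodular allocation. Theorem 3(b) is a direct adaptation. The new part is Theorem 3(a), which imposes the computational and communication barriers on the same slots.

## VI. Conclusion

We studied joint caching and recommendations when the recommender and the caches belong to different entities. For equal sizes and capacities, nonnegative scores, short lists and caches that can jointly hold the catalogue, the factor $1/2$ of [1] is the best possible until about $\sqrt{cK}$ bits per cache are exchanged. That budget raises the threshold to $2/3$, or to $1-1/\sqrt{2e}$ for polynomial-time parties unless $\mathrm{NP}\subseteq\mathrm{BPP}$. About $K$ bits per cache suffice to match the guarantees of a single owner.

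These are asymptotic worst-case results. We have not optimized the constants or evaluated the protocols on data. Two natural next questions are the exact thresholds when all users share an intermediate value of $\alpha_u$, and whether low-rank scores or geometric networks allow cheaper coordination.
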